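\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage[square,authoryear]{natbib}

\newcommand\E{\operatorname{E}}
\newcommand\Prob{\operatorname{P}}
\newcommand\R{\mathbb R}
\newcommand\one{\mathbf 1}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The optimal convergence exponent of preconditioned stochastic gradient methods with MCMC in latent variable models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The likelihood of a latent variable model is often maximized by a stochastic gradient method driven by a Markov chain. For the Fisher-SGD algorithm, Baey, Delattre, Kuhn, Leger and Lemler bound the expected squared gradient after $n$ transitions by a quantity of order at best $n^{-1/2}$. They assume that the complete-data score and its Lipschitz constant are dominated by a function with $p\ge2$ posterior moments. We show that, with a different gradient estimate, these conditions give the rate $n^{-2/3}$ in every fixed dimension. Uniformly in the dimension, and up to logarithms, the rate is $n^{-\min\{2/3,\,(2p-1)/(2p+1)\}}$, which is $n^{-3/5}$ for $p=2$. This second bound holds for all $p\ge1$, so it improves on $n^{-1/2}$ even for some scores of infinite variance. No continuity of the Markov kernel in the parameter is needed. We prove that the dimension-free exponent is optimal among methods that use the posterior sampler as a black box, and we extend both bounds to other growth conditions on the Lipschitz constant.
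\end{abstract}

\section{Introduction}

In mixed-effects models, mixture models and block models, the likelihood is an integral over unobserved variables and can seldom be computed. Its gradient is a posterior expectation, which can be approximated by Markov chain Monte Carlo (MCMC). Stochastic EM algorithms \citep{delyon} and stochastic gradient algorithms therefore alternate simulation steps and parameter updates. A natural measure of their cost is the total number $n$ of transitions of the chain.

The Fisher-SGD algorithm of \citet{baey} preconditions a stochastic gradient by the Fisher information estimate of \citet{delattre}. Its guarantees hold outside the exponential family and without convexity. For the negative log-likelihood $F$ and step sizes $\gamma_l$, they have the form
\begin{equation}\label{eq:old}
\E\Big[\min_{l\le n}\|\nabla F(\theta_l)\|^2\Big]\le C\,\frac{1+\sum_{l\le n}\gamma_l^2}{\sum_{l\le n}\gamma_l},
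\end{equation}
both for exact posterior draws (their Theorem 3.4) and for MCMC (their Theorem 3.7). The right-hand side is at least of order $n^{-1/2}$. The same exponent appears for state-dependent Markov noise in \citet{karimi} and for adaptive preconditioners in \citet{surendran}. Recently, \citet{godichon} obtained it, up to logarithms, for preconditioned multilevel MCMC schemes with bounded updates. The method of \citet{fort} reduces the variance due to subsampling the observations, but its Monte Carlo cost still corresponds to the exponent $1/2$.

The faster rate $n^{-2/3}$ is known in neighbouring problems. For independent draws from a fixed distribution and mean-square smooth gradients, it is reached by recursive variance reduction \citep{fang,storm} and is optimal \citep{arjevani}. For a Markov chain with a fixed kernel, see \citet{peng} and the references there. In policy optimization the distribution moves with the parameter, and importance weights correct for this \citep{xu,huang,zhang,paczolay}. Those works use independent trajectories with computable likelihood ratios. None of these results covers the setting of \citet{baey}. There the kernel depends on the parameter, the posterior is known only up to a constant, and the importance weights may have infinite variance. Moreover, the derivative of a weighted score is quadratic in the score, so the usual bound on its variance calls for four moments where only two are assumed.

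In this paper we determine the best exponent in that setting. Suppose that the score is bounded by a function $W$ of the latent variable, that its Lipschitz constant is bounded by $W^\nu$, and that $W$ has $p$ posterior moments, where $0<\nu\le2$ and $p\ge\max(1,\nu)$. We prove that the optimal dimension-free rate is $n^{-\beta}$, up to logarithms, with
\begin{equation}\label{eq:beta}
\beta=\beta(p,\nu)=\min\Big\{\frac23,\ \frac{2p-\nu}{2p-\nu+2}\Big\}.
\end{equation}
The MCMC theorem of \citet{baey} has $\nu=1$ and $p\ge2$. Its exponent $1/2$ thus becomes $3/5$ at $p=2$ and $2/3$ for $p\ge5/2$. If the constant may depend on the dimension, the exponent is $2/3$ already at $p=2$.

The gain comes from a property of posterior distributions. On the set where $W$ is of order $M$, the score may have norm $M$, but each of its one-dimensional projections has an exponential tail at the smaller scale $M^{\nu/2}$. Our algorithm exploits this by keeping a separate gradient estimate for each such set, with a memory suited to that scale. Our lower bound uses rare Gaussian components of high dimension, for which both scales are attained together.

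Section~\ref{sec:model} fixes the notation. Section~\ref{sec:algo} gives the algorithm and the two theorems, and Section~\ref{sec:conclusion} discusses their limits. All proofs are in Appendix~\ref{sec:proofs}.

\section{Maximum likelihood estimation in latent variable models}\label{sec:model}

The observation $y$ is fixed throughout. The latent variable takes values in $\mathcal Z$, and the parameter lies in an open set $\Theta\subset\R^d$, bounded or not. No independence between individuals is assumed. Write $f_\theta(z)=f(y,z;\theta)>0$ for the joint density with respect to a measure $dz$, and set
\[
g(\theta)=\int f_\theta(z)\,dz,\qquad F=-\log g,\qquad \pi_\theta(dz)=\frac{f_\theta(z)}{g(\theta)}\,dz,\qquad s_\theta(z)=\nabla_\theta\log f_\theta(z).
\]
Thus $\pi_\theta$ is the posterior and $s_\theta$ is the complete-data score. We write $\pi_\theta(\varphi)$ for the integral of $\varphi$. Fisher's identity reads
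\begin{equation}\label{eq:fisher}
\nabla F(\theta)=-\pi_\theta(s_\theta).
\end{equation}
Since $F$ need not be convex, the aim is to find a point where $\nabla F$ is small. Norms are Euclidean for vectors and operator norms for matrices. For a signed measure $\mu$, $\|\mu\|_{\rm TV}$ is the total mass of $|\mu|$.

\section{A stratified stochastic gradient algorithm with preconditioning}\label{sec:algo}

\subsection{Description of the algorithm}

The algorithm uses a function $W:\mathcal Z\to[1,\infty)$, numbers $p,\nu,D$ and Markov kernels $\Pi_\theta$, all specified in Section~\ref{sec:theory}. Fix $\delta\in(0,1]$, and let $\Theta_\delta$ be the set of points whose closed ball of radius $2\delta$ lies in $\Theta$. For $j\ge0$ define
\[
A_j=\{2^j\le W<2^{j+1}\},\quad \tau_j=2^{j\nu/2},\quad \sigma_j=\min\{2^j,\sqrt d\,\tau_j\},\quad q_j=(1+j)\,\tau_j\sigma_j^2\,2^{-jp}.
\]
We call $A_j$ the $j$th stratum. Let $0<\epsilon\le\delta/(16D)$ be the step length, and let $J$ be the largest integer such that $\epsilon\,2^{J(p-\nu/2)}\le\delta/(16D)$. The forgetting rates $\alpha_j$ and the block length $B$ are given by
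\[
\alpha_j=4D\epsilon\tau_j,\qquad S=\Big(\sum_{j=0}^J\sqrt{q_j}\Big)^2,\qquad B=\lceil S/\epsilon\rceil.
\]

\begin{algorithm}[ht]
\caption{Stratified Fisher-SGD}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $\theta_0\in\Theta_\delta$, initial state $z_0$, step length $\epsilon$, number of iterations $K$
\FOR{$k=0,\dots,K-1$}
\STATE Abort if $\theta_k\notin\Theta_\delta$.
\STATE Advance the chain by $2B$ transitions of $\Pi_{\theta_k}$. Retain the last $B$ states, with empirical measure $\widehat\pi_k$.
\IF{$k=0$}
\STATE $v_0^j=\widehat\pi_0(s_{\theta_0}\one_{A_j})$ for $0\le j\le J$
\ELSE
\STATE $w_k=f_{\theta_{k-1}}/f_{\theta_k}$ on $A_0\cup\dots\cup A_J$, and $w_k=1$ elsewhere
\STATE $\varphi_k^j=\{s_{\theta_k}-(1-\alpha_j)\,w_k\,s_{\theta_{k-1}}\}\one_{A_j}$ for $0\le j\le J$
\STATE $v_k^j=\widehat\pi_k(\varphi_k^j)+(1-\alpha_j)\,\widehat\pi_k(w_k)\,v_{k-1}^j$ for $0\le j\le J$
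\ENDIF
\STATE $v_k=\sum_{j=0}^Jv_k^j$
\STATE Form a symmetric positive definite matrix $P_k$ from the states retained so far.
\STATE $\theta_{k+1}=\theta_k+\epsilon\,P_k^{-1}v_k/\|P_k^{-1}v_k\|$, with $0/0=0$
\ENDFOR
\STATE {\bfseries Output:} $\widehat\theta=\theta_{\widehat k}$, where $\widehat k$ is uniform on $\{k<K:\|v_k\|\le2\bar v\}$ and $\bar v=K^{-1}\sum_{k<K}\|v_k\|$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
\begin{enumerate}
\item Algorithm~\ref{alg} makes $2KB$ transitions and at most $2KB$ evaluations of $f$ and its gradient. It uses no second derivative.
\item The matrix $P_k$ may be the Fisher information estimate $I_k$ of \citet{baey}. It may depend on the current block in any way. The proofs in that paper are written for a matrix $\widehat I(\theta_k)$ determined by the current parameter.
\item Within a stratum, the recursion is that of \citet{storm}, with importance weights as in \citet{huang}. The factor $\widehat\pi_k(w_k)$ accounts for the unknown ratio $g(\theta_{k-1})/g(\theta_k)$, as in Monte Carlo likelihood \citep{geyer}. Normalized steps are analysed as in \citet{mehta}, and \citet{zhang} used short steps to control importance weights.
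\end{enumerate}
\end{remark}

\subsection{Theoretical results}\label{sec:theory}

Both theorems concern the following class of models.

\begin{assumption}\label{ass:model}
Let $0<\nu\le2$ and $p\ge\max(1,\nu)$.
\begin{enumerate}
\item The function $F$ has an $L$-Lipschitz gradient given by \eqref{eq:fisher}, and $\Delta=F(\theta_0)-\inf_\Theta F$ is finite.
\item For all $z$, the map $\theta\mapsto\log f_\theta(z)$ is differentiable, and for all $\theta,\theta'\in\Theta$,
\[
\|s_\theta(z)\|\le W(z),\qquad \|s_\theta(z)-s_{\theta'}(z)\|\le W(z)^\nu\,\|\theta-\theta'\|.
\]
\item For all $\theta\in\Theta$, $\pi_\theta(W^p)\le D$.
\end{enumerate}
\end{assumption}

\subsubsection{Upper bound: simulating from a kernel}

\begin{assumption}\label{ass:kernel}
\begin{enumerate}
\item Each $\Pi_\theta$ leaves $\pi_\theta$ invariant. There are $C_0$ and $\rho\in(0,1)$ such that $\|\Pi_\theta^l(z,\cdot)-\pi_\theta\|_{\rm TV}\le C_0\rho^lW(z)$ for all $\theta$, $z$ and $l\ge1$.
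\item The condition number of every $P_k$ is at most $\kappa$.
\end{enumerate}
\end{assumption}

Exact simulation is the case $\Pi_\theta(z,\cdot)=\pi_\theta$. The second condition can always be enforced: for a nonzero positive semidefinite $I_k$, the matrix $I_k+c\operatorname{tr}(I_k)\,\mathrm{Id}$ has condition number at most $1+1/c$.

The hypotheses of Theorem 3.7 of \citet{baey} imply both assumptions, with $\nu=1$ and $p\ge2$, once $W$ is multiplied by a constant. Indeed, they include the two bounds on the score, geometric ergodicity in a stronger norm, and two-sided bounds on the spectrum of the preconditioner. Their drift condition $\Pi_\theta W^p\le\lambda W^p+b$ gives, for every $N$,
\[
\pi_\theta(W^p\wedge N)=\lim_{l\to\infty}\Pi_\theta^l(W^p\wedge N)(z)\le b/(1-\lambda),
\]
and hence the moment bound. We do not use their Lipschitz conditions on $\theta\mapsto\Pi_\theta$ and $\theta\mapsto\pi_\theta$, nor the boundedness of $\Theta$.

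Let $\mathcal E$ be the event that the algorithm does not abort. When $\Theta=\R^d$, this event is certain.

\begin{theorem}\label{th:upper}
Under Assumptions~\ref{ass:model} and~\ref{ass:kernel}, there are $C$ and $\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$ and $1\le K\le2\epsilon^{-2}$,
\begin{equation}\label{eq:upper}
\E\big[\|\nabla F(\widehat\theta)\|^2\,\one_{\mathcal E}\big]\le\frac{C}{K^2\epsilon^2}.
\end{equation}
If $\{\theta\in\Theta:F(\theta)\le F(\theta_0)+h\}\subset\Theta_\delta$ for some $h>0$, then also
\begin{equation}\label{eq:exit}
\Prob(\mathcal E^c)\le C(1+1/h)\,\epsilon\sqrt K.
\end{equation}
The constants depend only on $p,\nu,L,\Delta,D,C_0,\rho,\kappa,\delta$ and $W(z_0)$. In particular they do not depend on $d$.
\end{theorem}

\begin{corollary}\label{cor}
Under the same assumptions, let $n\ge2$. One can choose $\epsilon$ and $K$ (or return $\theta_0$ if the budget is too small) so that at most $n$ transitions are used and
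\[
\E\big[\|\nabla F(\widehat\theta)\|^2\,\one_{\mathcal E}\big]\le
\begin{cases}
C\,n^{-\beta(p,\nu)}\log^2n&\text{in all cases},\\
C\,n^{-2/3}&\text{if }p>2+\nu/2,\\
C\,d^{1/3}\log^{2/3}(2d)\;n^{-2/3}&\text{if }\nu=1\text{ and }p\ge2,
\end{cases}
\]
where $C$ does not depend on $n$ or $d$.
\end{corollary}

The proofs are in Appendix~\ref{sec:upper}. Since $\widehat\theta$ is one of the iterates, the bounds also hold for the minimum that appears in \eqref{eq:old}. For $\nu=1$ the dimension-free exponents compare as follows.
\[
\begin{array}{l|cccc}
&p=1&p=3/2&p=2&p\ge5/2\\\hline
\text{bound \eqref{eq:old}}&\text{not covered}&\text{not covered}&1/2&1/2\\
\text{Corollary~\ref{cor}}&1/3&1/2&3/5&2/3
\end{array}
\]

Fisher-SGD has no projection step, so \eqref{eq:old} presupposes that its iterates stay in $\Theta$. The event $\mathcal E$ makes the corresponding requirement explicit, with an additional margin $2\delta$. Under the level set condition of Theorem~\ref{th:upper}, the choice $K=\lceil c\,\epsilon^{-2}\rceil$ with $c$ small makes $\Prob(\mathcal E^c)$ as small as desired for small $\epsilon$. This changes only the constants in Corollary~\ref{cor}.

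\subsubsection{Lower bound: simulating from the posterior}

A \emph{black-box method} knows $d$, $\mathcal Z$, $W$, $\theta_0$ and the constants in Assumption~\ref{ass:model}. It makes queries of two kinds, adaptively and possibly at random.
\begin{itemize}
\item A \emph{draw} at $\theta$ returns a fresh sample from $\pi_\theta$.
\item An \emph{evaluation} at $(\theta,z)$, for any $z\in\mathcal Z$, returns $f_\theta(z)/f_{\theta_0}(z)$ and all its derivatives in $\theta$.
\end{itemize}
The output is counted as a last evaluation. Memory and computation are unrestricted, so old draws can be reweighted and reused. With exact simulation, Fisher-SGD and Algorithm~\ref{alg} are methods of this kind.

\begin{theorem}\label{th:lower}
Let $0<\nu\le2$, $p\ge\max(1,\nu)$ and $A\ge1$. There are $D$, $c>0$ and $n_0$ such that the following holds for every $n\ge n_0$. There is a finite family of smooth models on $\Theta=\R^d$, with $d$ polynomial in $n$, which share $\mathcal Z$, $W$ and $\theta_0$ and satisfy Assumption~\ref{ass:model} with $L=1$ and $\Delta\le\log3$. For any black-box method that queries points $\theta^1,\dots,\theta^Q$, with $Q\le n^A$ and at most $n$ draws, some model of the family satisfies
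\[
\E\Big[\min_{k\le Q}\|\nabla F(\theta^k)\|^2\Big]\ge c\,\frac{n^{-\beta(p,\nu)}}{\log^4n}.
\]
\end{theorem}

The proof is in Appendix~\ref{sec:lower}. It follows that the exponent \eqref{eq:beta} is optimal, and that a geometrically ergodic kernel achieves the same exponent as exact simulation.

\begin{remark}
Theorem 3.4 of \citet{baey} bounds the second moment of the score but not its Lipschitz constant. The models of Theorem~\ref{th:lower} with $p=\nu=2$ have $\pi_\theta(\|s_\theta\|^2)\le D$, and $\beta(2,2)=1/2$. So under those weaker hypotheses no black-box method has a dimension-free exponent above $1/2$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The conditions that \citet{baey} introduced to control the Markov noise also allow a faster rate than $n^{-1/2}$. The optimal dimension-free exponent under these conditions is $\min\{2/3,(2p-1)/(2p+1)\}$, and it is reached with any well-conditioned preconditioner.

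The faster rates are proved for Algorithm~\ref{alg}, not for the original recursion. That algorithm must evaluate $W$ and know $p$, $\nu$ and $D$, and we have not tested it numerically. The upper and lower bounds differ by logarithmic factors. The lower bound is proved on $\R^d$ with $d$ growing. It does not exclude faster rates in a fixed dimension, or for methods that exploit the dependence of $f$ on $z$.

\appendix
\section{Proofs of the theorems}\label{sec:proofs}

\subsection{The upper bound}\label{sec:upper}

In this subsection $C$ may change from line to line and depends only on the quantities listed in Theorem~\ref{th:upper}. Put $h_j=\tau_j2^{-jp}=2^{-j(p-\nu/2)}$. Assumption~\ref{ass:model} gives $D\ge1$, $\|\nabla F\|\le D$ and $\pi_\theta(A_j)\le D2^{-jp}$. Since $\nu\le2$ and $p-\nu/2\ge\max(\nu,1)/2$, the definition of $J$ gives
\begin{equation}\label{eq:basic}
1\le\tau_j\le\sigma_j,\qquad \epsilon\tau_j\le\frac{\delta}{16D}\ \ (j\le J),\qquad \sum_{j\ge0}h_j\le C,\qquad \sum_{j>J}h_j\le C\epsilon.
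\end{equation}
In particular $\alpha_j\le1/4$ for $j\le J$. Let $\mathcal E_k=\{\theta_0,\dots,\theta_k\in\Theta_\delta\}$, so that $\mathcal E=\mathcal E_{K-1}$. On $\mathcal E_k$, let $e_k=v_k+\nabla F(\theta_k)$.

The \emph{stationary version} of the algorithm replaces the first $B$ transitions of block $k$ by an exact draw from $\pi_{\theta_k}$. Given the past, its retained states form a stationary chain. This version is used only in the analysis.

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Couple the two versions maximally, block by block. If they agree before block $k$ and the current state is $z$, they separate in that block with probability at most $C_0\rho^BW(z)$. In the stationary version, $z$ equals $z_0$ or has conditional law $\pi_{\theta_{k-1}}$. Since $B\ge1/\epsilon$, the versions separate with total probability at most
\[
KC_0\rho^B\max\{D,W(z_0)\}\le C\epsilon^{-2}\rho^{1/\epsilon}\le C\epsilon^2.
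\]
As $\|\nabla F\|\le D$ and $1\le K\le2\epsilon^{-2}$, this error is absorbed in \eqref{eq:upper} and \eqref{eq:exit}. We may therefore work with the stationary version. For it, Lemma~\ref{lem:track} below gives
\begin{equation}\label{eq:track}
\sum_{k<K}\E\big[\|e_k\|^2\one_{\mathcal E_k}\big]\le C.
\end{equation}

For a positive definite $P$, we have $\|v\|^2\le\lambda_{\max}(P)\langle v,P^{-1}v\rangle$ and $\|P^{-1}v\|^2\le\langle v,P^{-1}v\rangle/\lambda_{\min}(P)$. Hence $\langle v_k,\theta_{k+1}-\theta_k\rangle\ge\epsilon\|v_k\|/\sqrt\kappa$. On $\mathcal E_k$ the segment $[\theta_k,\theta_{k+1}]$ lies in $\Theta$, so
\begin{equation}\label{eq:descent}
F(\theta_{k+1})\le F(\theta_k)-\frac{\epsilon}{\sqrt\kappa}\|v_k\|+\epsilon\|e_k\|+\frac{L\epsilon^2}2.
\end{equation}
Summing over $k$, we find on $\mathcal E$
\[
\bar v\le\sqrt\kappa\Big(\frac{\Delta}{K\epsilon}+\frac1K\sum_{k<K}\|e_k\|+\frac{L\epsilon}2\Big).
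\]
At least $K/2$ indices satisfy $\|v_k\|\le2\bar v$. The average of $\|\nabla F(\theta_k)\|^2$ over them is therefore at most $8\bar v^2+4K^{-1}\sum_{k<K}\|e_k\|^2$. By \eqref{eq:track} and the Cauchy--Schwarz inequality,
\[
\E\big[\|\nabla F(\widehat\theta)\|^2\one_{\mathcal E}\big]\le C\Big(\frac1{K^2\epsilon^2}+\frac1K+\epsilon^2\Big).
\]
This gives \eqref{eq:upper} because $K\epsilon^2\le2$.

On $\mathcal E^c$, the first iterate outside $\Theta_\delta$ still lies in $\Theta$. Under the level set condition, the value of $F$ there exceeds $F(\theta_0)+h$. By \eqref{eq:descent},
\[
h\le\epsilon\sum_{k<K}\|e_k\|\one_{\mathcal E_k}+LK\epsilon^2/2 .
\]
By \eqref{eq:track}, the right-hand side has expectation at most $C\epsilon\sqrt K$. Markov's inequality gives \eqref{eq:exit}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Take $K=\lceil\epsilon^{-2}\rceil$. The error is at most $C\epsilon^2$, and the number of transitions is $2KB\le8S\epsilon^{-3}$. We have $q_j\le(1+j)2^{j(2+\nu/2-p)}$ and $2^J\le\epsilon^{-2/(2p-\nu)}$. Thus $S\le C$ if $p>2+\nu/2$, and in all cases
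\[
S\epsilon^{-3}\le C\log^3(1/\epsilon)\max\{\epsilon^{-3},\epsilon^{-2-4/(2p-\nu)}\}=C\epsilon^{-2/\beta}\log^3(1/\epsilon).
\]
If $\nu=1$ and $p\ge2$, then $q_j\le(1+j)\min\{2^{j/2},d\,2^{-j/2}\}$, so $S\le C\sqrt d\log(2d)$.

For a large constant $C'$, the three bounds follow by taking $\epsilon$ equal to $(C'\log^3n/n)^{\beta/2}$, $(C'/n)^{1/3}$ and $(C'\sqrt d\log(2d)/n)^{1/3}$ respectively, and noting that $3\beta\le2$. If the chosen value exceeds $\epsilon_0$, return $\theta_0$ and use $\|\nabla F(\theta_0)\|\le D$.
\end{proof}

It remains to prove \eqref{eq:track}. The first lemma is the source of the improved exponent. It adapts to posterior strata the change-of-measure argument showing that a density with Lipschitz log-gradient has a sub-Gaussian score; for that fact see \citet{negrea}. Write $m_j(\theta)=\pi_\theta(s_\theta\one_{A_j})$.

\begin{lemma}\label{lem:tail}
Suppose that the closed ball of radius $\delta$ about $\theta$ lies in $\Theta$. For all $j\ge0$ and $\|u\|\le1$,
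\[
\pi_\theta\big(e^{\delta|\langle s_\theta,u\rangle|/\tau_j}\one_{A_j}\big)\le C2^{-jp},\qquad \|m_j(\theta)\|\le Ch_j,\qquad \pi_\theta\big(\|s_\theta\|^8\one_{A_j}\big)\le C\sigma_j^8\,2^{-jp}.
\]
\end{lemma}

\begin{proof}
On $A_j$ we have $W^\nu\le4\tau_j^2$. For $t=\pm\delta/\tau_j$, Taylor's formula gives $\log f_{\theta+tu}\ge\log f_\theta+t\langle s_\theta,u\rangle-2$ on $A_j$. Therefore
\[
\pi_\theta\big(e^{t\langle s_\theta,u\rangle}\one_{A_j}\big)\le e^2\,\frac{g(\theta+tu)}{g(\theta)}\,\pi_{\theta+tu}(A_j)\le e^{2+D}D\,2^{-jp}.
\]
Adding the two signs proves the first bound. It implies $\pi_\theta(|\langle s_\theta,u\rangle|^i\one_{A_j})\le C\tau_j^i2^{-jp}$ for $i=1$ and $i=8$. The case $i=1$ gives the second bound. The case $i=8$ and the inequality $\|s\|^8\le d^3\sum_{l\le d}s_l^8$ give the third with $\sqrt d\,\tau_j$ in place of $\sigma_j$. It also holds with $2^j$ in place of $\sigma_j$, since $\|s_\theta\|\le2^{j+1}$ on $A_j$.
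\end{proof}

The next lemma uses the classical covariance inequality for mixing sequences, whose short proof we include.

\begin{lemma}\label{lem:var}
Let $Z_1,\dots,Z_B$ be a stationary chain with kernel $\Pi_\theta$. Let $\varphi$ be a vector-valued function that vanishes outside $A_j$ and satisfies $\pi_\theta(\|\varphi\|^4)\le a^42^{-jp}$. Then
\[
\E\Big\|\frac1B\sum_{i=1}^B\varphi(Z_i)-\pi_\theta(\varphi)\Big\|^2\le\frac{C(1+j)\,a^2\,2^{-jp}}B.
\]
\end{lemma}

\begin{proof}
Let $\mu_l$ be the law of two states at lag $l$, and let $c_l$ be the integral of $\langle\varphi(z),\varphi(z')\rangle$ against $\mu_l-\pi_\theta\otimes\pi_\theta$. The left-hand side is at most $2B^{-1}\sum_{l\ge0}|c_l|$. By the Cauchy--Schwarz inequality,
\[
|c_l|\le\pi_\theta(\|\varphi\|^2)\le\{\pi_\theta(\|\varphi\|^4)\,\pi_\theta(A_j)\}^{1/2}\le Ca^22^{-jp}.
\]
For $l\ge1$, the measure $|\mu_l-\pi_\theta\otimes\pi_\theta|$ has mass at most $C_0D\rho^l$ and is dominated by $\mu_l+\pi_\theta\otimes\pi_\theta$. The same inequality for this measure gives
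\[
|c_l|\le\{2\pi_\theta(\|\varphi\|^4)\,C_0D\rho^l\}^{1/2}\le Ca^22^{-jp/2}\rho^{l/2}.
\]
Use the first bound while $\rho^l\ge2^{-jp}$ and the second afterwards.
\end{proof}

\begin{lemma}\label{lem:track}
If $\epsilon_0$ is small enough, the stationary version satisfies \eqref{eq:track} for $\epsilon\le\epsilon_0$ and $K\le2\epsilon^{-2}$.
\end{lemma}

\begin{proof}
For $j\le J$ put $e_k^j=v_k^j-m_j(\theta_k)$. Fix $k\ge1$. Let $\E_k$ denote expectation given everything before block $k$. This information determines $\theta_k$ and $\mathcal E_k$, and we work on $\mathcal E_k$. Abbreviate $\pi_k=\pi_{\theta_k}$ and $s_k=s_{\theta_k}$. Lemma~\ref{lem:tail} applies at every point $\theta(t)=(1-t)\theta_{k-1}+t\theta_k$ with $0\le t\le1$.

\emph{Step 1: conditional mean.} Put $r_k=g(\theta_{k-1})/g(\theta_k)\le e^{D\epsilon}$. By the definition of $w_k$,
\[
\pi_k(\varphi_k^j)=m_j(\theta_k)-(1-\alpha_j)\,r_k\,m_j(\theta_{k-1}),\qquad \pi_k(w_k)=r_k+\xi_k,
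\]
where
\[
\xi_k=\int_{\{W\ge2^{J+1}\}}\frac{f_{\theta_k}-f_{\theta_{k-1}}}{g(\theta_k)}\,dz=\int_0^1\frac{g(\theta(t))}{g(\theta_k)}\sum_{i>J}\langle m_i(\theta(t)),\theta_k-\theta_{k-1}\rangle\,dt.
\]
Fubini's theorem applies because $\pi_\theta(\|s_\theta\|)\le D$. Lemma~\ref{lem:tail} and \eqref{eq:basic} give $|\xi_k|\le C\epsilon^2$. Substituting in the recursion, the terms $r_k\,m_j(\theta_{k-1})$ cancel, and
\[
\E_ke_k^j=(1-\alpha_j)\{\pi_k(w_k)\,e_{k-1}^j+\xi_k\,m_j(\theta_{k-1})\}.
\]
For small $\epsilon_0$ we have $0\le\pi_k(w_k)\le1+2D\epsilon\le1+\alpha_j/2$. Hence $\|\E_ke_k^j\|\le(1-\alpha_j/2)\|e_{k-1}^j\|+C\epsilon^2h_j$. By convexity of the square, and since $\alpha_j\ge\epsilon$,
\begin{equation}\label{eq:mean}
\|\E_ke_k^j\|^2\le(1-\alpha_j/2)\|e_{k-1}^j\|^2+C\epsilon^3h_j^2.
\end{equation}

\emph{Step 2: conditional variance.} Let $u=(\theta_{k-1}-\theta_k)/\epsilon$. On $A_j$ put $X=|\langle s_k,u\rangle|/\tau_j$ and $U=e^{\delta X/8}$. Taylor's formula and \eqref{eq:basic} give, on $A_j$,
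\[
|\log w_k|\le\epsilon\tau_jX+2\epsilon^2\tau_j^2\le\epsilon\tau_j(X+1)\le\delta(X+1)/16.
\]
Using $|e^x-1|\le|x|e^{|x|}$, we get $w_k\le CU$ and $|w_k-1|\le C\epsilon\tau_jU$ on $A_j$. Now write
\[
\varphi_k^j=\big[\alpha_js_k+(1-\alpha_j)\{(1-w_k)s_k+w_k(s_k-s_{k-1})\}\big]\one_{A_j}.
\]
Since $\|s_k-s_{k-1}\|\le4\epsilon\tau_j^2\le4\epsilon\tau_j\sigma_j$ on $A_j$, we obtain $\|\varphi_k^j\|\le C\epsilon\tau_jU(\sigma_j+\|s_k\|)\one_{A_j}$. Lemma~\ref{lem:tail} bounds the eighth moments of $U$ and $\|s_k\|$ on $A_j$. The Cauchy--Schwarz inequality then gives
\[
\pi_k(\|\varphi_k^j\|^4)\le C(\epsilon\tau_j\sigma_j)^42^{-jp},\qquad \pi_k(|w_k-1|^4\one_{A_j})\le C(\epsilon\tau_j)^42^{-jp}.
\]
Apply Lemma~\ref{lem:var} and use $B\ge S/\epsilon$. For $w_k-1=\sum_{i\le J}(w_k-1)\one_{A_i}$, use also Minkowski's inequality and $(1+i)\tau_i^22^{-ip}\le q_i$. This yields
\[
\E_k\|(\widehat\pi_k-\pi_k)(\varphi_k^j)\|^2\le C\epsilon^3\,\frac{\tau_jq_j}S,\qquad \E_k|(\widehat\pi_k-\pi_k)(w_k)|^2\le\frac{C\epsilon^2S}B\le C\epsilon^3.
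\]
As $\|v_{k-1}^j\|\le\|e_{k-1}^j\|+Ch_j$, it follows that
\begin{equation}\label{eq:variance}
\E_k\|e_k^j-\E_ke_k^j\|^2\le C\epsilon^3\big(\tau_jq_j/S+h_j^2+\|e_{k-1}^j\|^2\big).
\end{equation}

\emph{Step 3: summation.} Let $x_k=\E[\|e_k^j\|^2\one_{\mathcal E_k}]$. Add \eqref{eq:mean} and \eqref{eq:variance}, take $\epsilon_0$ so small that $C\epsilon^3\le\alpha_j/4$ in \eqref{eq:variance}, and use $\mathcal E_k\subset\mathcal E_{k-1}$. Then
\[
x_k\le(1-\alpha_j/4)\,x_{k-1}+C\alpha_j\epsilon^2(q_j/S+h_j^2).
\]
Lemmas~\ref{lem:tail} and~\ref{lem:var}, applied to $s_{\theta_0}\one_{A_j}$, give $x_0\le Cq_j/B\le C\alpha_jq_j/S$. Since $K\epsilon^2\le2$, we conclude that $\sum_{k<K}x_k\le C(q_j/S+h_j^2)$.

Finally, \eqref{eq:fisher} gives $e_k=\sum_{j\le J}e_k^j-\sum_{j>J}m_j(\theta_k)$. By Minkowski's inequality, \eqref{eq:basic} and the definition of $S$,
\[
\Big(\sum_{k<K}\E\big[\|e_k\|^2\one_{\mathcal E_k}\big]\Big)^{1/2}\le C\sum_{j\le J}\big(\sqrt{q_j/S}+h_j\big)+C\epsilon\sqrt K\le C.\qedhere
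\]
\end{proof}

\subsection{The lower bound}\label{sec:lower}

We hide a sequence of directions that must be found in order. This scheme, the radial compression $\psi$ and the smooth indicators of progress follow \citet{carmon} and \citet{arjevani}. Their noisy oracles are not posterior samplers, so the model has to be built differently. Here each direction is carried by a rare, nearly Gaussian component of the posterior, and a draw from that component reveals only a bounded amount of information.

Auxiliary notation is local to this subsection, and $c,C$ depend only on $p$ and $\nu$.

\paragraph{The models.} Let $M\ge1$, and let $m\ge M^{2-\nu}$ be an integer. With $C_1$ a large constant, set
\[
\lambda=\frac{M^{-p}}{12},\quad \eta=\frac{M^{1-\nu/2}}{200\sqrt m},\quad \gamma=\frac{\lambda\eta}{2\sqrt e},\quad T=\lfloor1/\gamma\rfloor,\quad \Lambda=\log T,\quad r=C_1\Lambda M^{-\nu/2}.
\]
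Note that $\eta\le1/200$, $\gamma\le\lambda$ and $\Lambda\ge1$. Take $d=Tm$ and $\theta_0=0$, and write $\theta=r(x_1,\dots,x_T)$ with $x_t\in\R^m$. For $x\in\R^m$ let
\[
\chi(x)=(1+\|x\|^2)^{-1/2},\qquad \psi(x)=\chi(x)\,x,\qquad \mu(x)=\sqrt m\,\psi(\eta x/\sqrt m).
\]
Fix a smooth nondecreasing function $\phi$, equal to $0$ on $(-\infty,1/8]$ and to $1$ on $[1/4,\infty)$.

The family is indexed by $u=(u_1,\dots,u_T)$ with $u_t\in\{\pm m^{-1/2}\}^m$. For comparison we shall also allow $u_t=0$. Put $\phi_0=1$ and, for $1\le t\le T$,
\begin{gather*}
a_t=\langle\psi(x_t),u_t\rangle,\qquad b_t=\eta^{-1}\chi(x_t)\sin\langle\mu(x_t),u_t\rangle,\qquad \phi_t=\phi(a_t),\\
\omega_t=\phi_{t-1}\Big\{1-\phi\Big(\sum_{i\ge t}\phi_i\Big)\Big\},\qquad w_t=T^{\omega_t-1},\qquad G_t=T^{\phi_{t-1}-1}.
\end{gather*}
Then define
\[
R=\frac\gamma3\sum_t\sqrt{1+\|x_t\|^2},\qquad \Gamma=1+\gamma\sum_tG_t(1+b_t),\qquad \ell=\Gamma-\sum_tw_t\{\lambda\chi(x_t)+\gamma b_t\}.
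\]
The latent space is $\{0\}\cup(\{1,\dots,T\}\times\R^m)$, with counting and Lebesgue measures. With $\mathcal N$ the standard Gaussian density on $\R^m$, set
\begin{align*}
f_\theta(0)&=e^{-R}\,\ell,& W(0)&=1,\\
f_\theta(t,\zeta)&=e^{-R}\lambda\,w_t\,\chi(x_t)\,\mathcal N(\zeta-\mu(x_t))\big(1+\tfrac12\sin\langle\zeta,u_t\rangle\big),& W(t,\zeta)&=M\big(1+\|\zeta\|/\sqrt m\big)^{2/\nu}.
\end{align*}

We check that this defines a model. Since $\|\mu(x)\|\le\eta\|x\|$, we have $|b_t|\le1$, so $1\le\Gamma\le3$. The indices with $\sum_{i\ge t}\phi_i<1/4$ form a final segment of $\{1,\dots,T\}$, and $\omega_t=0$ outside it. Hence $\sum_t\omega_t\le5/4$. By convexity $w_t\le\omega_t+1/T$, so
\begin{equation}\label{eq:weights}
\sum_tw_t\le3,\qquad \ell\ge1-6\lambda\ge\tfrac12.
\end{equation}
The identity $\int\mathcal N(\zeta-\mu)\sin\langle\zeta,u_t\rangle\,d\zeta=e^{-1/2}\sin\langle\mu,u_t\rangle$ shows that component $t$ has mass $e^{-R}w_t\{\lambda\chi(x_t)+\gamma b_t\}$. Therefore
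\[
g=e^{-R}\,\Gamma,\qquad F=R-\log\Gamma.
\]
As $g\le3$, the function $f_\theta/6$ is the joint density at $y=1$ of a model with a binary observation, the remaining mass being placed at $(y,z)=(0,0)$. The factor $1/6$ plays no role.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Lemma~\ref{lem:class} below shows that these models satisfy Assumption~\ref{ass:model}. By the definitions,
\[
\frac{Tm}{512\lambda}\ge c\,m^{3/2}M^{2p-1+\nu/2},\qquad \Big(\frac\gamma{30r}\Big)^2\ge\frac{c\,M^{2-2p}}{m\Lambda^2}.
\]
If $\beta=2/3$, take $M=1$ and $m=\lceil n^{2/3}\log^2n\rceil$. Otherwise take $M=n^{1/(2p+2-\nu)}$ and $m=\lceil M^{2-\nu}\log^2n\rceil$. In both cases $T$ and $d$ are polynomial in $n$. The first quantity above is at least $cn\log^3n$, and the second is at least $cn^{-\beta}/\log^4n$.

For large $n$ we thus have $n\le Tm/(512\lambda)$. Since $m\ge\log^2n$, we also have $T\sqrt Q\,e^{-m/512}\le1/2$. Draw $u$ uniformly. By Lemma~\ref{lem:info}, with probability at least $1/2$ every query has $a_T<1/8$. By Lemma~\ref{lem:grad}, every query then has $\|\nabla F\|\ge\gamma/(30r)$. The bound therefore holds on average over $u$, and so for some $u$.
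\end{proof}

The three lemmas use the following computations, in which derivatives are taken in $x$. For a unit vector $v$ and $a=\langle\psi,v\rangle$,
\begin{gather*}
\|\psi\|^2=1-\chi^2,\qquad \nabla\chi=-\chi^2\psi,\qquad \nabla^2\chi=-\chi^3(\mathrm{Id}-3\psi\psi^\top),\\
\nabla a=\chi(v-a\psi),\qquad \nabla^2a=-\chi^2\{v\psi^\top+\psi v^\top+a(\mathrm{Id}-3\psi\psi^\top)\}.
\end{gather*}
Hence $\|\nabla a\|\le1$ and $\|\nabla^2a\|\le4\chi^2\|\psi\|\le2$. It follows that
\begin{equation}\label{eq:mu}
\|\mu\|\le\sqrt m,\qquad \|\nabla\langle\mu,v\rangle\|\le\eta,\qquad \|\nabla^2\langle\mu,v\rangle\|\le2\eta^2/\sqrt m.
\end{equation}
The function $H=\eta^{-1}\sin\langle\mu,u_t\rangle$ therefore satisfies $H(0)=0$, $\nabla H(0)=u_t$, $\|\nabla H\|\le1$ and $\|\nabla^2H\|\le3\eta$. So $b_t=\chi H$ has gradient and Hessian bounded by $C$. Taylor's formula for $H$ at $0$ gives
\begin{equation}\label{eq:ab}
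\|\nabla(b_t-a_t)\|\le3\eta\|x_t\|\chi(x_t)+\tfrac32\eta\|x_t\|^2\chi(x_t)^2\le5\eta.
\end{equation}

\begin{lemma}\label{lem:class}
If $C_1$ is large enough, the models satisfy Assumption~\ref{ass:model} with $L=1$, $\Delta\le\log3$ and $D$ depending only on $p$ and $\nu$.
\end{lemma}

\begin{proof}
The function $R$ is minimal at $0$ and $1\le\Gamma\le3$, so $\Delta\le\log3$. The Gaussian means are bounded, so \eqref{eq:fisher} holds by dominated convergence. If $\Xi$ is standard Gaussian in $\R^m$, then \eqref{eq:weights} gives
\[
\pi_\theta(W^p)\le1+\tfrac92\lambda M^p\,\E\big(2+\|\Xi\|/\sqrt m\big)^{2p/\nu},
\]
which is bounded uniformly in $M$ and $m$.

Since $\phi\ge0$ has a bounded second derivative, $(\phi')^2\le C\phi$. The sum $\Sigma=\sum_{i\ge t}\phi_i$ thus satisfies $\|\nabla\Sigma\|^2\le C\Sigma$. Its Hessian is block diagonal, with norm at most $C$. The derivatives of $\phi(\Sigma)$ vanish when $\Sigma>1/4$. Hence the gradient and Hessian of $\omega_t$ are bounded by $C$, and those of $\log w_t$ by $C\Lambda$.

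Consider $z=(t,\zeta)$ and put $N=1+\|\zeta\|/\sqrt m$. We have $\|\nabla R\|\le\gamma\sqrt T\le\sqrt\lambda$ and $\|\nabla^2R\|\le\lambda$. The first two derivatives of $\log\chi$ are bounded. With \eqref{eq:mu} we get
\begin{align*}
\|\nabla_x\log f_\theta(z)\|&\le C\Lambda+\eta\sqrt m\,N\le C\Lambda M^{1-\nu/2}N,\\
\|\nabla_x^2\log f_\theta(z)\|&\le C\Lambda+\eta^2(1+2N)\le C\Lambda N.
\end{align*}
Derivatives in $\theta$ are obtained by dividing by $r$ and $r^2$. For large $C_1$ they are at most $MN\le W(z)$ and $M^\nu N\le W(z)^\nu$.

Consider now $z=0$ and the function $F$. The term $G_t(1+b_t)$ depends only on blocks $t-1$ and $t$. Its gradient is bounded by $C\Lambda$ and its Hessian by $C\Lambda^2$. So $\nabla^2\Gamma$ is block tridiagonal, and
\[
\|\nabla\Gamma\|\le C\Lambda\gamma\sqrt T\le C\Lambda\sqrt\lambda,\qquad \|\nabla^2\Gamma\|\le C\Lambda^2\lambda.
\]
The $t$th term of $\Gamma-\ell$ has gradient at most $C\Lambda\lambda w_t$ and Hessian at most $C\Lambda^2\lambda w_t$. By \eqref{eq:weights}, $\ell$ obeys the same final bounds as $\Gamma$. So do $F$ and $\log f_\theta(0)$, because $\Gamma\ge1$ and $\ell\ge1/2$. Finally $\lambda\le M^{-\nu}$, so their first two derivatives in $\theta$ have norm at most $1$ for large $C_1$.
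\end{proof}

\begin{lemma}\label{lem:grad}
If $a_T<1/4$, then $\|\nabla_\theta F\|\ge\gamma/(30r)$.
\end{lemma}

\begin{proof}
Let $t$ be the first index with $a_t<1/4$, so that $G_t=1$. Write $\chi=\chi(x_t)$ and $\psi=\psi(x_t)$. Then $\nabla_{x_t}\Gamma=\gamma(\nabla b_t+c_t\nabla a_t)$, where $c_t=\Lambda\phi'(a_t)G_{t+1}(1+b_{t+1})\ge0$ for $t<T$, and $c_T=0$. Hence
\[
-\nabla_{x_t}F=\gamma V+\frac\gamma\Gamma\nabla(b_t-a_t),\qquad V=\frac{1+c_t}\Gamma\nabla a_t-\frac13\psi.
\]
We test $V$ against $u_t-\psi$, which has norm at most $2$. Since $1-a_t^2\ge\chi^2$ and $a_t<1/4$,
\[
\langle\nabla a_t,u_t-\psi\rangle=\chi(1-a_t^2-a_t\chi^2)\ge\tfrac34\chi^3,\qquad -\langle\psi,u_t-\psi\rangle=1-\chi^2-a_t\ge\tfrac34-\chi^2.
\]
Using $\Gamma\le3$ and $\chi^2\le\frac23\chi^3+\frac13$, we find $\langle V,u_t-\psi\rangle\ge\frac13\cdot\frac5{12}$. Thus $\|V\|\ge5/72$. By \eqref{eq:ab}, $\|\nabla_{x_t}F\|\ge\gamma(5/72-1/40)\ge\gamma/30$.
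\end{proof}

\begin{lemma}\label{lem:info}
Let $u$ be uniformly distributed. Suppose that a black-box method makes at most $Q$ queries, of which at most $n\le Tm/(512\lambda)$ are draws. Then the probability that some query has $a_T\ge1/8$ is at most $T\sqrt Q\,e^{-m/512}$.
\end{lemma}

\begin{proof}
By conditioning on its internal randomness, we may assume that the method is deterministic. Say that a point \emph{touches} $t$ if $a_t\ge1/8$ there. Let $k_t$ be the index of the first query that touches some $i\ge t$, with $k_t=\infty$ if there is none, and let $k_0=1$. Then $k_0\le k_1\le\dots\le k_T$. Define
\[
Y_t=\lambda\sum_{\text{draws }k<k_t}w_t(\theta^k),\qquad \mathcal B_t=\{k_t<\infty,\ \theta^{k_t}\text{ touches }t,\ Y_t\le m/256\}.
\]

\emph{Step 1: if $k_T<\infty$, some $\mathcal B_t$ occurs.} Let $n_t$ be the number of draws with index in $[k_{t-1},k_t)$. For $t\ge2$, queries before $k_{t-1}$ have $\phi_{t-1}=0$ and so $w_t=1/T$. Since $w_t\le1$ everywhere, for all $t\ge1$ we have
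\[
Y_t\le n\lambda/T+\lambda n_t\le m/512+\lambda n_t.
\]
Suppose that $k_T<\infty$ and that no $\mathcal B_t$ occurs. Query $k_T$ touches $T$. Whenever query $k_t$ touches $t$, we must have $Y_t>m/256$, hence $n_t>m/(512\lambda)$. Then $k_{t-1}<k_t$, so for $t\ge2$ query $k_{t-1}$ touches $t-1$. Downward induction gives $n\ge\sum_tn_t>Tm/(512\lambda)$, a contradiction.

\emph{Step 2: a comparison model.} Fix $t$ and $u$. Mark with a prime the model in which $u_t$ is replaced by $0$. The quantities $k_t$, $Y_t$ and $\mathcal B_t$ remain the same functions of the queries, defined with the original $u$.

Let $\theta$ touch no $i\ge t$. Near $\theta$, in both models, $\phi_i=0$ for all $i\ge t$. All the $w_i$ and $G_i$ therefore agree in the two models, and $w_t=G_t$. The function $b_t$ enters $\ell$ only through $\gamma(G_t-w_t)b_t$, which vanishes. Consequently, near $\theta$,
\[
f_\theta=(1+h)f'_\theta,\qquad h(t,\zeta)=\tfrac12\sin\langle\zeta,u_t\rangle,\qquad h=0\text{ outside component }t.
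\]
This holds in particular at $\theta_0$. The factor $1+h$ cancels in $f_\theta/f_{\theta_0}$, so an evaluation at $\theta$ has the same answer in both models.

A draw at $\theta$ has likelihood ratio $(1+h)/(1+\pi'_\theta(h))$. We have $|h|\le1/2$, and $\pi'_\theta$ gives mass at most $\lambda w_t$ to component $t$. The second moment of this ratio under $\pi'_\theta$ is therefore
\[
1+\frac{\operatorname{Var}_{\pi'_\theta}(h)}{(1+\pi'_\theta(h))^2}\le1+4\pi'_\theta(h^2)\le e^{\lambda w_t}.
\]
Let $\mathcal L$ be the product of these ratios over the draws before $k_t$. Successive conditioning gives $\E'[\mathcal L^2e^{-Y_t}]\le1$. The event $\mathcal B_t$ is determined by the answers received before query $k_t$. By the Cauchy--Schwarz inequality,
\[
\Prob_u(\mathcal B_t)=\E'[\mathcal L\,\one_{\mathcal B_t}]\le e^{m/512}\,\E'[\mathcal L\,e^{-Y_t/2}\one_{\mathcal B_t}]\le e^{m/512}\,\Prob'(\mathcal B_t)^{1/2}.
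\]

\emph{Step 3: averaging over $u_t$.} The law of the queries in the primed model does not depend on $u_t$. For a fixed point, $\|\psi(x_t)\|\le1$, so Hoeffding's inequality shows that a uniform $u_t$ gives $a_t\ge1/8$ with probability at most $e^{-m/128}$. The average of $\Prob'(\mathcal B_t)$ over $u_t$ is thus at most $Qe^{-m/128}$. By Jensen's inequality, the average of $\Prob_u(\mathcal B_t)$ is at most $\sqrt Q\,e^{-m/512}$. Step 1 and a union bound over $t$ complete the proof.
\end{proof}

\end{document}
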